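# A Symmetric View of LSPD: A Short Proof of Logarithmic Reverse-KL Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2026) proved that the optimistic form of Least Square Policy Distillation (LSPD) has reverse-KL regret $\mathcal O(d_E\log(N_{\mathcal R}K/\delta))$ with probability $1-\delta$. We give a short, self-contained proof for the same algorithm under the same assumptions, including the explicit constants and the extension to covering numbers. We first add the forward KL to the reverse KL. The normalizing constant cancels from this sum, and $e^{-x}\ge1-x$ bounds the remainder term by term. One deterministic estimate and one application of Ville's inequality complete the argument. For finite classes, the proof also removes $\log K$ from the confidence radius and covers all $K$ simultaneously.

## 1 Introduction

In on-policy distillation, a student generates responses and a teacher scores their tokens. Li et al. (2026) treat these scores as noisy rewards. Their idealized algorithm fits the rewards by least squares and samples from a Gibbs policy built on an optimistic estimate. Their main theorem bounds the cumulative reverse KL to the target policy by an eluder complexity times a logarithm.

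Their proof follows Zhao et al. (2025). It differentiates a log-partition functional, applies the mean-value theorem along a path of Gibbs policies, and returns to the student's policy through a third-moment inequality. It then introduces a bonus, a class diameter and two confidence events. Pedramfar and Ravanbakhsh (2026) have since shortened the first part in the bandit setting, using a second-order Taylor bound.

We shorten the argument as a whole. Our contributions are as follows.

- **A first-order proof of the quadratic bound.** Optimism compares the student and the target token by token. After symmetrization, this comparison alone bounds the KL divergence by the squared reward error.
- **One width estimate and one potential.** A single lemma controls both the total error and the error of each rollout. A single potential controls both teacher noise and sampling randomness.
- **The full theorem, slightly strengthened.** We recover the explicit bounds for finite and covered classes, and we allow a smaller confidence radius.

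## 2 Related Works

Our proof draws on analyses of KL-regularized learning and on classical least-squares confidence sets.

**KL-Regularized Learning.** Zhao et al. (2025) showed that an optimistic Gibbs policy has regret at most its own mean squared reward error. The closest simplification we know is due to Pedramfar and Ravanbakhsh (2026). They use
$$\mathbb Ef+\log\mathbb Ee^{-f}\le\tfrac12\mathbb Ef^2\qquad(f\ge0),$$
and they obtain expected-regret decompositions for bandits with constant $\frac12$ in each KL direction. We therefore claim no novelty for the statement of Lemma 1 below. They also exploit the symmetry between the two directions in their analysis of posterior sampling.

The symmetrized divergence goes back to Jeffreys (1946), and the cancellation of normalizers in it is classical. Our token-wise comparison is the optimistic counterpart of one used under pessimism by Hao et al. (2026).

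**Confidence Sets and Concentration.** The least-squares supermartingale, its use uniformly in time, and the discretization argument are standard; see Russo and Van Roy (2013). Ji et al. (2026) pass from realized errors to their conditional means by Freedman's inequality and peeling. For that passage we keep the exponential process of Li et al. (2026), along with their observation that any rollout can come first in the definition of $d_E$.

**Theory of Distillation.** Other recent guarantees concern corrupted experts (Sriraman et al., 2026), multiple teachers (Di et al., 2026) and misspecification (Liu et al., 2026). We work only in the model of Li et al.

## 3 Preliminaries

**Interaction.** In round $k$, a query $\mathbf q_k\sim\mathcal D$ is drawn. The student $\pi_k$, determined by the history $\mathcal F_{k-1}$, generates tokens $y_{k,1},\dots,y_{k,T}$ from a finite vocabulary $\mathcal Y$. Write $\mathbf x_{k,<t}=(\mathbf q_k,\mathbf y_{k,<t})$ for the prefix and $z_{k,t}=(\mathbf x_{k,<t},y_{k,t})$ for the prefix–token pair. Shorter responses are padded with an absorbing token, on which all policies agree and rewards and noise vanish. Let $\mathcal F_{k,t-1}$ be the information available just before $y_{k,t}$ is drawn.

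Fix a reference policy $\pi^{\rm ref}$ and a target policy $\pi^*$, and put $r^*=\log(\pi^*/\pi^{\rm ref})$. The teacher $\pi_k^E$ supplies the labels
$$
\ell_{k,t}=\log\frac{\pi_k^E(y_{k,t}|\mathbf x_{k,<t})}{\pi^{\rm ref}(y_{k,t}|\mathbf x_{k,<t})}=r^*(z_{k,t})+\xi_{k,t}.
$$
For a function $f$ of prefix–token pairs, set
$$
\|f\|_k^2=\sum_{i=1}^k\sum_{t=1}^Tf(z_{i,t})^2,\qquad
\langle f,\xi\rangle_k=\sum_{i=1}^k\sum_{t=1}^Tf(z_{i,t})\,\xi_{i,t}.
$$

**Optimistic LSPD.** The algorithm takes a reward class $\mathcal R$ and parameters $\beta^2\ge\lambda>0$. After $k\ge0$ rounds it computes
$$
\hat r_k\in\arg\min_{r\in\mathcal R}\sum_{i=1}^k\sum_{t=1}^T\big(r(z_{i,t})-\ell_{i,t}\big)^2,\qquad
\mathcal C_k=\{r\in\mathcal R:\lambda+\|r-\hat r_k\|_k^2\le\beta^2\},
$$
$$
r_k^+=\sup_{r\in\mathcal C_k}r\quad\text{(pointwise)},\qquad
\pi_{k+1}(y|\mathbf x)\propto\pi^{\rm ref}(y|\mathbf x)\,e^{r_k^+(\mathbf x,y)}.
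$$
Thus $\mathcal C_0=\mathcal R$, and $\mathcal C_k$ always contains $\hat r_k$. As usual, we take the minimum to be attained and these objects to be measurable.

**Eluder Complexity.** Define
$$
U_k(z)=\sup_{r_1,r_2\in\mathcal R}\frac{|r_1(z)-r_2(z)|}{\sqrt{\lambda+\|r_1-r_2\|_k^2}},\qquad
d_K=\sup\sum_{k=1}^K\sum_{t=1}^T\min\{1,U_{k-1}(z_{k,t})^2\}.
$$
The last supremum runs over all sequences of $K$ valid rollouts, with $U_{k-1}$ computed along the sequence. Then $d_K$ is the quantity $d_E(\mathcal R,\lambda,K,T)$ of Li et al., and $d_1\le d_K$.

## 4 Theoretical Analysis

The regret is
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E_{\mathbf q\sim\mathcal D,\ \mathbf y\sim\pi_k(\cdot|\mathbf q)}\left[\sum_{t=1}^TD_{\rm KL}\big(\pi_k(\cdot|\mathbf x_{<t})\,\|\,\pi^*(\cdot|\mathbf x_{<t})\big)\right].
$$
By the chain rule, this is also the cumulative reverse KL between response distributions. We use the two assumptions of Li et al.

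**Assumption 1 (Realizability).** Every $r\in\mathcal R$ takes values in $[-B,B]$, and $r^*\in\mathcal R$.

**Assumption 2 (Teacher noise).** For all $k,t$ and $u\in\mathbb R$,
$$\mathbb E[e^{u\xi_{k,t}}\mid\mathcal F_{k,t-1},y_{k,t}]\le e^{\sigma^2u^2/2}.$$

**Theorem 1 (Logarithmic regret).** *Suppose Assumptions 1 and 2 hold and $N_{\mathcal R}=|\mathcal R|<\infty$. Let $\delta\in(0,1)$, $c_0=\max\{\lambda,4B^2\}$, and*
$$
\beta^2\ge\max\Big\{B^2,\ \lambda+8\sigma^2\log\frac{2N_{\mathcal R}}\delta\Big\}.
$$
*With probability at least $1-\delta$, optimistic LSPD satisfies, for every $K\ge1$,*
$$
\mathrm{Regret}(K)\le8\beta^2d_K+2c_0d_1\log\frac2\delta.\tag{1}
$$

Appendices A.1–A.4 contain the proof, and Appendix A.5 treats infinite classes.

**Remark 1 (The original statement).** Li et al. choose $\beta^2=\max\{4B^2,\,16\sigma^2\log(2N_{\mathcal R}K/\delta)+2\lambda\}$, which meets our condition. Since $d_1\le d_K=d_E$, Eq. (1) gives their explicit bound
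$$
\mathrm{Regret}(K)\le\Big[8\beta^2+2\max\{\lambda,4B^2\}\log\frac2\delta\Big]d_E.
$$
For fixed $B,\sigma,\lambda$, this is $\mathcal O(d_E\log(N_{\mathcal R}K/\delta))$.

## 5 Conclusion

The regret guarantee for LSPD needs no calculus on Gibbs policies. The sum of the two KL divergences is the inner product of the policy error with the reward error. Optimism bounds the first factor by the student's probability times the second, which produces the square behind the fast rate. The rest is the definition of the eluder complexity and a maximal inequality.

## Appendix A: Proofs and Discussion

The proof of Theorem 1 uses one outside result, Ville's inequality (Ville, 1939): a nonnegative supermartingale $(\Phi_k)_{k\ge0}$ satisfies $\mathbb P(\exists k:\Phi_k\ge1)\le\mathbb E\Phi_0$.

Throughout, write
$$
f_k=r_{k-1}^+-r^*,\qquad S_k=\sum_{t=1}^Tf_k(z_{k,t})^2,\qquad\mu_k=\mathbb E[S_k\mid\mathcal F_{k-1}].
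$$
Since $\pi^*=\pi^{\rm ref}e^{r^*}$, we have $\pi_k\propto\pi^*e^{f_k}$ at every prefix.

### A.1 Symmetrization and the One-Step Bound

**Lemma 1 (Optimistic tilting).** *Let $p,q$ be distributions on a finite set with $p\propto qe^f$ and $f\ge0$. Then*
$$D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p)\le\mathbb E_p[f^2].$$

*Proof.* The normalizer $Z=\sum qe^f$ is at least $1$, so $q=Zpe^{-f}\ge pe^{-f}\ge p-pf$. Summing over the common support, and using $\sum(p-q)=0$ and $f\ge0$,
$$
D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p)=\sum(p-q)(f-\log Z)=\sum(p-q)f\le\sum pf^2.\qquad\square
$$

### A.2 Realized Errors and Eluder Complexity

**Lemma 2 (Widths).** *Take any sequence of $m$ valid rollouts and any $\rho\ge4B^2$. Let $\mathcal A_0,\dots,\mathcal A_{m-1}\subseteq\mathcal R$ be nonempty, with $\lambda+\|r-r^*\|_k^2\le\rho$ for all $r\in\mathcal A_k$. Then*
$$
\sum_{k=1}^m\sum_{t=1}^T\Big(\sup_{r\in\mathcal A_{k-1}}r(z_{k,t})-r^*(z_{k,t})\Big)^2\le\rho\,d_m.
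$$

*Proof.* For $r\in\mathcal A_{k-1}$, the definition of $U_{k-1}$ and the bound $2B\le\sqrt\rho$ give $|r-r^*|\le\sqrt\rho\,\min\{1,U_{k-1}\}$ pointwise. This remains true with $r$ replaced by its supremum over $\mathcal A_{k-1}$. Square and sum. $\square$

Apply the lemma to rollout $k$ alone, with $m=1$, $\mathcal A_0=\mathcal C_{k-1}$ and $\rho=c_0$. Its hypothesis holds because $\|\cdot\|_0=0$. Hence, on every sample path,
$$
0\le S_k\le M:=c_0d_1.\tag{2}
$$

### A.3 One Potential for Noise and Sampling

Put $L_k(r)=4\langle r-r^*,\xi\rangle_k-\|r-r^*\|_k^2$. The squared loss of $\hat r_k$ is at most that of $r^*$. Expanding both gives $\|\hat r_k-r^*\|_k^2\le2\langle\hat r_k-r^*,\xi\rangle_k$, that is,
$$
\|\hat r_k-r^*\|_k^2\le L_k(\hat r_k).\tag{3}
$$

**Lemma 3 (Potential).** *Fix a finite nonempty $\mathcal G\subseteq\mathcal R$ and $\delta_1,\delta_2\in(0,1)$. With probability at least $1-\delta_1-\delta_2$, for all $k\ge0$,*
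$$
\max_{g\in\mathcal G}L_k(g)\le8\sigma^2\log\frac{|\mathcal G|}{\delta_1},\qquad
\sum_{i=1}^k\mu_i\le2\sum_{i=1}^kS_i+2M\log\frac1{\delta_2}.\tag{4}
$$

*Proof.* Define
$$
\Phi_k=\frac{\delta_1}{|\mathcal G|}\sum_{g\in\mathcal G}\exp\Big(\frac{L_k(g)}{8\sigma^2}\Big)+\delta_2\exp\Big(\sum_{i=1}^k\frac{\mu_i-2S_i}{2M}\Big).
$$
If $\sigma=0$ or $M=0$, the corresponding inequality in (4) is immediate, and we omit that part of $\Phi_k$.

Token $(k,t)$ multiplies the term of $g$ by $\exp(u\xi_{k,t}-\sigma^2u^2/2)$, where $u=(g-r^*)(z_{k,t})/(2\sigma^2)$ is determined by $\mathcal F_{k,t-1}$ and $y_{k,t}$. By Assumption 2, this factor has conditional mean at most $1$. For the last term, (2) and the inequality $e^{-s}\le1-s/2$ on $[0,1]$ give
$$
\mathbb E[e^{-S_k/M}\mid\mathcal F_{k-1}]\le1-\frac{\mu_k}{2M}\le e^{-\mu_k/(2M)}.
$$
So $\Phi_k$ is a nonnegative supermartingale with $\Phi_0\le\delta_1+\delta_2$. By Ville's inequality, it stays below $1$ with probability at least $1-\delta_1-\delta_2$. Each of its terms then stays below $1$, and taking logarithms gives (4). $\square$

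### A.4 Proof of Theorem 1

Work on the event of Lemma 3 with $\mathcal G=\mathcal R$ and $\delta_1=\delta_2=\delta/2$. By (3), (4) and the choice of $\beta$,
$$
\|\hat r_k-r^*\|_k^2\le\beta^2-\lambda\tag{5}
$$
for every $k\ge0$. Thus $r^*\in\mathcal C_k$, so every $f_k$ is nonnegative.

Apply Lemma 1 at each prefix and discard the nonnegative forward KL. The regret of round $k$ is then at most
$$\mathbb E_{\mathbf q\sim\mathcal D,\,\mathbf y\sim\pi_k(\cdot|\mathbf q)}\sum_{t=1}^Tf_k(\mathbf x_{<t},y_t)^2=\mu_k.$$

By (5) and the triangle inequality, every $r\in\mathcal C_k$ satisfies $\lambda+\|r-r^*\|_k^2\le\lambda+4(\beta^2-\lambda)\le4\beta^2$. Lemma 2 with $\mathcal A_k=\mathcal C_k$ and $\rho=4\beta^2$ gives $\sum_{k\le K}S_k\le4\beta^2d_K$. Therefore, by (4),
$$
\mathrm{Regret}(K)\le\sum_{k=1}^K\mu_k\le2\sum_{k=1}^KS_k+2M\log\frac2\delta\le8\beta^2d_K+2c_0d_1\log\frac2\delta.\qquad\blacksquare
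$$

### A.5 Extension to Covering Numbers

**Theorem 2 (Covered classes).** *Suppose Assumptions 1 and 2 hold. Fix $K$ and $\delta\in(0,1)$, and let $\mathcal G\subseteq\mathcal R$ be a finite $\varepsilon$-net of $\mathcal R$ in the supremum norm, of size $N_{\mathcal R}$. Put $a=\sigma\sqrt{2\log(8KT/\delta)}$ and $\Gamma=4KT\varepsilon(B+a)$. If*
$$
\beta^2\ge\max\Big\{B^2,\ \lambda+8\sigma^2\log\frac{4N_{\mathcal R}}\delta+\Gamma\Big\},
$$
*then (1) holds for this $K$ with probability at least $1-\delta$.*

*Proof.* Use Lemma 3 with $\delta_1=\delta/4$ and $\delta_2=\delta/2$. The sub-Gaussian tail bound gives $\mathbb P(|\xi_{k,t}|>a)\le\delta/(4KT)$. So, outside a further event of probability at most $\delta/4$, all $KT$ noise terms have magnitude at most $a$.

For $k\le K$, choose $g\in\mathcal G$ within $\varepsilon$ of $\hat r_k$. Each observed token contributes
$$
(\hat r_k-g)\big(4\xi-(\hat r_k-r^*)-(g-r^*)\big)\le4\varepsilon(a+B)
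$$
to $L_k(\hat r_k)-L_k(g)$. Hence $L_k(\hat r_k)\le L_k(g)+\Gamma$, and (3) and (4) give (5) for all $k\le K$. The rest of Appendix A.4 does not use finiteness of $\mathcal R$. $\square$

The radius of Li et al. for this case, $\beta^2=\max\{4B^2,\,16\sigma^2\log(4N_{\mathcal R}K/\delta)+2\Gamma+2\lambda\}$, meets the condition. Their choice $\varepsilon\le[KT(1+B+a)]^{-1}$ makes $\Gamma\le4$ and gives the same logarithmic order.

**Remark 2 (Linear rewards).** Let $\mathcal R=\{\theta^\top\phi:\theta\in\mathbb R^d,\ \|\theta\|_2\le B\}$ with $\|\phi\|_2\le1$. The usual volume bound gives a net with $\log N_{\mathcal R}\le d\log(1+2B/\varepsilon)$.

To bound $d_K$, fix a position $t$ and set $\phi_k=\phi(z_{k,t})$, $\alpha=\lambda/(4B^2)$ and $V_k=\alpha I+\sum_{i\le k}\phi_i\phi_i^\top$. Cauchy–Schwarz gives $U_{k-1}(z_{k,t})^2\le\phi_k^\top V_{k-1}^{-1}\phi_k$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that
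$$\sum_{k\le K}\min\{1,\phi_k^\top V_{k-1}^{-1}\phi_k\}\le2d\log\Big(1+\frac K{\alpha d}\Big).$$
Summing over $t$ gives $d_K\le2Td\log(1+K/(\alpha d))$. For fixed $T$, both $\log N_{\mathcal R}$ and $d_E$ are therefore $\widetilde{\mathcal O}(d)$.

### A.6 Comparison with Earlier Proofs

The shortest earlier route we know is to insert the bound of Pedramfar and Ravanbakhsh (PR) into the proof of Li et al. The table compares the three routes for finite classes.

| Step | Li et al. | Li et al. with PR's bound | This paper |
|---|---|---|---|
| KL to squared error | Objective decomposition, gradient formula, mean-value theorem, third moments | Log-partition identity, second-order Taylor bound | Symmetrization and $e^{-x}\ge1-x$ |
| Errors to $d_E$ | Bonus, two-sided optimism lemma, separate diameter estimate | Unchanged | Lemma 2, used twice |
| Probability | Two events, union bound over $\mathcal R$ and all rounds | Unchanged | One potential, one maximal inequality |

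**Remark 3 (What symmetrization costs).** For the reverse KL alone, PR's one-step constant is smaller than ours by a factor of two. Our constant equals that of Li et al., and Eq. (1) remains valid when the forward KL at each student-generated prefix is added to the regret.

**Remark 4 (The sampling term is needed).** The potential combines two kinds of known supermartingales. The second cannot be replaced by a pathwise argument, even for a noiseless teacher.

Take $T=B=\lambda=1$, $\sigma=0$ and $\beta=2$, with two equally likely queries $\mathbf q^{(0)},\mathbf q^{(1)}$ and $\pi^*=\pi^{\rm ref}$ uniform on $\{0,1\}$. Let $\mathcal R$ consist of $0$ and the indicator of $(\mathbf q^{(1)},1)$. Then $d_K\le\sum_{n\le K}1/n\le1+\log K$. With probability $2^{-K}$, only $\mathbf q^{(0)}$ is drawn. In that case $\mathcal C_k=\mathcal R$ throughout, the student's error at $\mathbf q^{(1)}$ never changes, and the regret is a positive constant times $K$. A term of order $\log(1/\delta)$ is therefore unavoidable in (1).
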